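# EXACT REALIZATION OF DYNAMICAL SYSTEMS BY THE KURAMOTO MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillator hardware computes with a single kind of interaction, the sine of the difference of two phases. Kuramoto networks were recently shown to approximate flows over a finite time, using specially prepared hidden phases and a timescale separation that grows with the accuracy. We prove that they also contain a dense class of flows exactly, as attractors. Every trigonometric polynomial vector field on a torus is reproduced by a finite Kuramoto network with zero error for all time. Almost every initial state of this network converges exponentially to an exact trajectory of the target, so the hidden oscillators can start at random. Every tanh or sine neural ODE, of any depth, is also an exact subsystem of a Kuramoto network. Finally, exact universality fails for symmetric couplings, but a common phase lag restores it.

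## 1 INTRODUCTION

An analog computer can run only the equations that its physics provides. For coupled oscillators these are the Kuramoto equations, which allow two-body interactions and one harmonic. The systems that one would like to run, such as learned flows, have many-body terms, higher harmonics and nested nonlinearities. Experiments show a substantial gap between the two (Wang & Achour, 2026).

Anonymous (2027) proved that hidden oscillators close this gap approximately: any $C^1$ flow on a torus can be tracked for a finite time, with no forcing and no readout. That construction has three costs. Its error bound grows exponentially with time. Its timescales separate further as the tolerance shrinks, even for simple targets. Its hidden phases must be set to target-dependent nonlinear functions of the input, which some other device has to compute.

This leaves open whether these costs belong to the Kuramoto model itself. Can an oscillator network have a prescribed system as its actual long-term dynamics, and reach those dynamics unaided? We show that it can. Our contributions are the following.

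- ▷ We realize every trigonometric polynomial vector field exactly, for all time. This step needs no timescale separation, and the couplings are linear in the coefficients of the target.
- ▷ We make the realization attract almost every initial state without changing the realized dynamics. The main tools are Kuramoto circuits that reflect and add phases exactly.
- ▷ We realize deep neural ODEs exactly, and we compile a tanh network with one hidden layer using two oscillators per neuron.
- ▷ We show that exact realization of all trigonometric polynomial fields is impossible with symmetric couplings, and possible with symmetric couplings that share a suitable lag.

## 2 BACKGROUND AND RELATED WORK

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *Kuramoto network* is a system

$$\dot s_i=\omega_i+\sum_{j=0}^N C_{ij}\sin(s_j-s_i),\qquad i=1,\dots,N,\tag{2.1}$$

on $\mathbb T^N$ with arbitrary real parameters. The reference $s_0\equiv0$ is an oscillator with zero frequency and no incoming coupling. If it starts at another phase, our statements hold for the differences $s_i-s_0$. A *Sakaguchi–Kuramoto network with lag $\tau$* uses $\sin(s_j-s_i-\tau)$ instead.

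A *trigonometric polynomial field* on $\mathbb T^n$ has the form

$$F(x)=c_0+\sum_{m\in M}\operatorname{Im}\big(c_m e^{\mathrm i m\cdot x}\big),\qquad c_0\in\mathbb R^n,\quad c_m\in\mathbb C^n,\tag{2.2}$$

with a finite set of harmonics $M\subset\mathbb Z^n\setminus\{0\}$. It has degree at most $D\ge1$ if $|m|_\infty\le D$ for all $m\in M$. These fields are dense in $C^r$ for every $r$. They include all phase models with finitely many sinusoidal many-body or higher-harmonic terms.

### 2.1 RELATED WORK ON UNIVERSALITY AND EXACT EMBEDDINGS

Table 1: Universality results for recurrent and oscillator networks.

| Work | Model | Error | Horizon | Additional requirement |
|---|---|---|---|---|
| Funahashi & Nakamura (1993) | Recurrent network | Small | Finite | Prepared hidden state |
| Lanthaler et al. (2023) | Neural oscillators | Small | Finite | Forcing and readout |
| Anonymous (2027) | Kuramoto | Small | Finite | Prepared hidden state |
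| This work | Kuramoto | Zero on the attractor, for a dense class | Infinite | None: almost every state is attracted |

**Approximation by oscillators.** The closest work is Anonymous (2027). We adopt its division into visible and hidden oscillators and two of its components: the three-oscillator lag chain and the normalized affine vector (NAV). There, NAVs are features that approximate the target. Here they are error detectors whose output vanishes when the network is correct. Sagodi & Park (2026) give infinite-horizon approximation by neural ODEs for structured classes of targets.

**Exact embeddings.** Introducing monomials as new variables is classical, and Brenig (1988) used it to put polynomial systems in Lotka–Volterra form. Torres de Lizaur (2022) embedded trigonometric polynomial fields in the Euler equations on high-dimensional manifolds. Moreno-Earle et al. (2026) embed the Winfree model in a Kuramoto system using reflected copies of the phases, a device we also use in Section 4.3. Building a system from angle reflectors and angle adders goes back to the linkages of Kempe (1876).

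**Many-body interactions.** Many-body phase couplings can emerge from pairwise ones when adaptive or latent coupling variables are eliminated (Kuehn & Murphy, 2026; Marghoti et al., 2026). Our result produces any prescribed couplings of the form (2.2) exactly, and its auxiliary variables are themselves Kuramoto oscillators.

## 3 THE KURAMOTO MODEL IS EXACTLY UNIVERSAL

Write $s=(v,h)$, with visible state $v\in\mathbb T^n$ and hidden state $h\in\mathbb T^{N-n}$. Let $F$ be a vector field on $\mathbb T^n$ or $\mathbb R^n$, and let $\mathcal I$ be a continuous map from that space to $\mathbb T^{N-n}$. Put $\iota(x)=(x\bmod 2\pi,\mathcal I(x))$.

A network *realizes* $F$ through $\mathcal I$ if $\iota(x(t))$ solves the network equations for all $t\in\mathbb R$ whenever $\dot x=F(x)$. A map between tori is *affine* if it has the form $Kx+\phi$ with $K$ an integer matrix.

**Theorem 3.1 (Exact universality with almost global attraction).** *Let $F$ be a trigonometric polynomial field on $\mathbb T^n$ of degree at most $D$, and let $\gamma,\zeta>0$. There are a Kuramoto network and an affine map $\mathcal I$ with the following properties.*

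1. *The network realizes $F$ through $\mathcal I$.*
2. *The torus $\iota(\mathbb T^n)$ is exponentially stable. For every initial state near it, and for Lebesgue-almost every initial state in $\mathbb T^N$, there are a solution $x(t)$ of $\dot x=F(x)$ and a constant $A$ such that*
$$|s(t)-\iota(x(t))|\le Ae^{-\gamma t}\qquad(t\ge0).$$
3. *Fix any $v(0)$ and draw $h(0)$ uniformly at random. With probability at least $1-\zeta$, some solution of $\dot x=F(x)$ satisfies*
$$|v(t)-x(t)|\le\zeta e^{-\gamma t}\qquad(t\ge0).$$

*The size $N=O_n(D^{n(n+1)})$ and the map $\mathcal I$ depend only on $n$ and the set of harmonics $M$.*

No assumption is made on the dynamics of $F$, which may be chaotic, conservative or structurally unstable. The class of targets is optimal for affine $\mathcal I$: substituting an affine map into (2.1) always gives a trigonometric polynomial. Nonlinear maps $\mathcal I$ reach further. Let $\operatorname{gd}(p)=\arcsin(\tanh p)$.

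**Theorem 3.2 (Neural ODEs are Kuramoto subsystems).** *Let $F:\mathbb R^n\to\mathbb R^n$ be a multilayer perceptron with at least one hidden layer, tanh or sine activations, arbitrary real weights and an affine output layer.*

1. *Some Kuramoto network realizes $F$ through a real-analytic map.*
2. *If $F$ has one hidden layer of $d$ tanh neurons, there is a Kuramoto network with $n+2d+1$ oscillators, all of frequency zero, whose visible phases follow $v_i(t)=\operatorname{gd}(x_i(t))$ exactly. This holds for every solution of $\dot x=F(x)$, with hidden phases given by explicit functions of $x$.*

## 4 PROOF OF EXACT UNIVERSALITY

The network of Theorem 3.1 is a sum of two networks on the same oscillators. The *carrier* moves points along an affine torus according to $F$. The *stabilizer* vanishes identically on that torus and pulls almost every state toward it. The difficulty is that each part needs additional oscillators, which the other part must then serve. Section 4.2.3 shows that this process can be closed.

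### 4.1 THE CARRIER NETWORK

A *label* is an affine function $\ell(x)=k\cdot x+\phi$, and $k\in\mathbb Z^n$ is its *mode*. An oscillator with this label is meant to have phase $\ell(x(t))$. Call a finite family of labels *closed* if its set of modes $Z$ satisfies two conditions:

- for every $k\in Z$ and $m\in M$, at least one of $k+m$ and $k-m$ lies in $Z$;
- for every $k\in Z$, the labels $k\cdot x$ and $k\cdot x+\pi/2$ both occur.

A nonempty finite set cannot be invariant under addition of $m$. The choice of sign is what makes finite families possible: the first condition holds for every Minkowski sum

$$Z=Z_0+\sum_{m\in M}\{0,m\}.\tag{4.1}$$

**Lemma 4.1 (Closed families carry the target).** *For a closed family $(\ell_i)$ with modes $(k_i)$, there are parameters, linear in the coefficients of $F$, such that*

$$\omega_i+\sum_jC_{ij}\sin\big(\ell_j(x)-\ell_i(x)\big)=k_i\cdot F(x)\qquad\text{for all }i\text{ and }x.\tag{4.2}$$

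*Oscillators of mode zero have zero frequency and no incoming coupling.*

*Proof.* Let $\ell_i=k\cdot x+\phi$, and set $\omega_i=k\cdot c_0$. For each $m\in M$, choose a sign with $k\pm m\in Z$. The labels $(k\pm m)\cdot x$ and $(k\pm m)\cdot x+\pi/2$ supply the interactions

$$\sin(\pm m\cdot x-\phi)\qquad\text{and}\qquad\cos(\pm m\cdot x-\phi).$$

For either sign, these form a basis of the real span of $\sin(m\cdot x)$ and $\cos(m\cdot x)$. Two couplings, each of magnitude at most $|k\cdot c_m|$, therefore produce $\operatorname{Im}((k\cdot c_m)e^{\mathrm im\cdot x})$. Sum over $m$. ∎

The right side of (4.2) is the derivative of $\ell_i(x(t))$. Taking $Z_0=\{e_1,\dots,e_n\}$ and declaring the labels $x_1,\dots,x_n$ visible already gives an exact realization of $F$.

### 4.2 STABILIZING THE CARRIER WITH TOWERS

Write $z_j=e^{\mathrm is_j}$ and $u(z)=z/|z|$. A *drive* for an oscillator $h$ is a Kuramoto right-hand side,

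$$\omega+\operatorname{Im}\Big(e^{-\mathrm ih}\sum_jC_jz_j\Big),\qquad \omega,C_j\in\mathbb R.$$

A smooth function is *locking in $h$* if, for all values of its other arguments, it has exactly two zeros in $h\in\mathbb T$, both simple. The zero with negative derivative is *attracting* and the other is *repelling*. Both depend smoothly on the other arguments.

**Definition.** A *tower* over input phases $\theta$ is a list of new oscillators $h_1,\dots,h_p$ with drives $g_1,\dots,g_p$. Each drive may involve $\theta$ and all the $h_l$. We require that the following elimination succeeds.

Put $\bar g_p=g_p$. For $j=p,\dots,1$, the function $\bar g_j(\theta,h_1,\dots,h_j)$ is locking in $h_j$, with attracting zero $\Phi_j(\theta,h_1,\dots,h_{j-1})$. The function $\bar g_{j-1}$ is then obtained from $g_{j-1}$ by substituting $h_p=\Phi_p,\dots,h_j=\Phi_j$, in that order.

The *values* of the tower are the functions $\sigma_j(\theta)=\Phi_j(\theta,\sigma_1(\theta),\dots,\sigma_{j-1}(\theta))$. Every drive vanishes at $h=\sigma(\theta)$.

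We build towers by four rules. The first two follow directly from the definition.

- **Stacking.** If $T$ is a tower over $\theta$ and $T'$ is a tower over $(\theta,T)$, then $(T,T')$ is a tower over $\theta$.
- **Feedback.** Let $T$ be a tower over $(\theta,b)$. If a drive for $b$ is locking in $b$ once the values of $T$ are substituted, then $(b,T)$ is a tower over $\theta$.
- **Lags.** For $|\alpha|\le\pi/3$, the drive $\sin\alpha+\sin(s_j-h)$ is locking, with attracting zero $s_j+\alpha$. Three such oscillators produce any constant shift of $s_j$. By stacking shifted copies first, we may use complex coefficients $C_j$ in drives.
- **NAVs.** If $\sum_j|\alpha_j|<1$, then $z_c+\sum_j\alpha_jz_j$ never vanishes. The drive $\operatorname{Im}(e^{-\mathrm ih}(z_c+\sum_j\alpha_jz_j))$ is therefore locking, and its attracting zero satisfies $e^{\mathrm ih}=u(z_c+\sum_j\alpha_jz_j)$.

We also use two elementary facts. First, let $z,H,\rho$ be smooth functions on a torus with $|z|=1$ and $\rho>0$. Taylor expansion gives

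$$\frac{u(\rho z+\kappa H)-z}{\kappa}\longrightarrow\frac{\mathrm iz\operatorname{Im}(\bar zH)}{\rho}=\frac{H-z^2\bar H}{2\rho}\qquad\text{in }C^1\text{ as }\kappa\to0.\tag{4.3}$$

Second, simple zeros persist under small $C^1$ perturbations, which gives:

> **(P)** If a smooth $g(\theta,b)$ is sufficiently $C^1$-close to $\sin(\ell(\theta)-b)$ and vanishes at $b=\ell(\theta)$, then it is locking in $b$, with attracting zero exactly $\ell(\theta)$.

Fact (P) is how approximate constructions will yield exact values.

#### 4.2.1 TOWERS REFLECT PHASES EXACTLY

**Lemma 4.2 (Reflection).** *There is a tower over $(a,c)$ that has $2c-a$ among its values. Each of its values differs by a constant from $a$, $c$ or $2c-a$.*

*Proof.* Introduce a third input $b$ and take $0<\kappa<1/2$. Build two NAV oscillators and combine them:

$$y_\alpha=u\big(z_c+\kappa(\bar\alpha z_a+\alpha z_b)\big)\quad(\alpha\in\{1,\mathrm i\}),\qquad H_\kappa=\frac1\kappa\sum_\alpha\bar\alpha\,(y_\alpha-z_c).$$

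When $b=2c-a$, the number $\bar z_c(\bar\alpha z_a+\alpha z_b)$ is real. Hence $y_\alpha=z_c$ and $H_\kappa=0$ there, for every $\kappa$.

Since $\sum_\alpha\bar\alpha^2=0$ and $\sum_\alpha|\alpha|^2=2$, equation (4.3) gives $H_\kappa\to z_b-z_c^2\bar z_a$ in $C^1$. The drive $-\operatorname{Im}(\bar z_bH_\kappa)$ for $b$ therefore tends to $\sin(2c-a-b)$. Fix a small $\kappa$ and apply (P) and the feedback rule.

In the resulting tower, $b$ has value $2c-a$ and the two NAV oscillators have value $c$. All other oscillators belong to lag chains. ∎

#### 4.2.2 TOWERS ADD PHASES EXACTLY

Reflection preserves modes modulo 2, so it cannot produce $x_1+x_2$ from $0$, $x_1$ and $x_2$. The next lemma overcomes this by modulating the restoring force of a NAV oscillator, which multiplies an error signal by a chosen function.

**Lemma 4.3 (Addition).** *There is a tower over $(a_1,a_2,c)$ whose values are all affine and include $a_1+a_2-c$.*

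*Proof.* Introduce a fourth input $b$. Put $\psi=b-a_1-a_2+c$ and $\Sigma=\{\psi=0\}\subset\mathbb T^4$. Call a tower over these four inputs *admissible* if its values are affine on $\Sigma$.

Let $\mathcal H_0$ consist of the functions $\sum_j\alpha_je^{\mathrm i\sigma_j}$ on $\mathbb T^4$ that vanish on $\Sigma$, where $\alpha_j\in\mathbb C$ and the $\sigma_j$ are inputs or values of an admissible tower. By stacking, $\mathcal H_0$ is a complex vector space. Let $\mathcal H$ be its $C^1$ closure.

*Claim. If $p,q$ are two of the four inputs and $w=z_q\bar z_p$, then $w\mathcal H\subset\mathcal H$.*

Take $H\in\mathcal H_0$, $\beta\in\{1,\mathrm i\}$ and a real $\nu$ with $|\nu|<1/4$. Lemma 4.2 supplies an oscillator with phasor $z_p^2\bar z_q=z_p\bar w$. For small $\kappa$ we can therefore stack a NAV oscillator with phasor

$$y=u\big(z_p+\nu(\beta z_q+\bar\beta z_p\bar w)+\kappa H\big)=u\big((1+2\nu\operatorname{Re}(\beta w))z_p+\kappa H\big).$$

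On $\Sigma$ we have $y=z_p$. So the enlarged tower is admissible, and $(y-z_p)/\kappa\in\mathcal H_0$. By (4.3),

$$\frac{z_p\operatorname{Im}(\bar z_pH)}{1+2\nu\operatorname{Re}(\beta w)}\in\mathcal H.$$

The difference quotients in $\nu$ at zero converge in $C^1$, so $z_p\operatorname{Im}(\bar z_pH)\operatorname{Re}(\beta w)\in\mathcal H$. Replacing $H$ by $\mathrm iH$ gives the same conclusion with $\operatorname{Re}(\bar z_pH)$ in place of $\operatorname{Im}(\bar z_pH)$. Together these give $H\operatorname{Re}(\beta w)\in\mathcal H$. The two choices of $\beta$ then give $Hw\in\mathcal H$, and the claim follows by continuity.

Now reflect $b$ successively about $a_1$, $c$ and $a_2$. This gives an admissible tower with the value $2a_1+2a_2-2c-b=b-2\psi$. Hence

$$z_b(1-e^{-2\mathrm i\psi})\in\mathcal H_0.$$

Two applications of the claim multiply this function by $e^{\mathrm i\psi}=(z_b\bar z_{a_1})(z_c\bar z_{a_2})$. We obtain $2\mathrm iz_b\sin\psi\in\mathcal H$.

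Choose $H\in\mathcal H_0$ sufficiently $C^1$-close to $-\mathrm iz_b\sin\psi$. The drive $\operatorname{Im}(\bar z_bH)$ is then close to $-\sin\psi$ and vanishes on $\Sigma$. By (P) and the feedback rule, we obtain a tower in which $b$ has value $a_1+a_2-c$. Its other values are affine by admissibility. ∎

#### 4.2.3 A TOWER CAN HAVE A CLOSED FAMILY OF VALUES

**Proposition 4.1 (Closure).** *There is a tower over $(s_0,v)$ with $O_n(D^{n(n+1)})$ oscillators whose values at $s_0=0$, $v=x$ are affine and, together with $0,x_1,\dots,x_n$, form a closed family. The tower depends only on $n$ and $M$.*

*Proof.* Apply Lemma 4.3 repeatedly, with $c=s_0$, to obtain the labels $k\cdot x$ for all $k\in\{0,1\}^n$. All modes created so far lie in a box $[-R_n,R_n]^n$, with $R_n$ an integer depending only on $n$. Put $R=\max(R_n,D)$ and

$$P=\{-R,\dots,R\}^n+\sum_{m\in M}\{0,m\},\qquad Z=P+\{0,1\}^n.$$

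The set $Z$ has the form (4.1) and contains all modes created so far. The set $P$ contains $0$. It is connected under unit steps, because translates of the box that differ by one $m$ intersect.

Suppose the labels $k\cdot x$ are available for all $k$ in a cube $k_0+\{0,1\}^n$. Each new point of the adjacent cube $k_0\pm e_i+\{0,1\}^n$ equals $2k'-k''$ with $k',k''$ in the old cube. Lemma 4.2 supplies its label and creates no other new mode. Moving through $P$, we obtain $k\cdot x$ for every $k\in Z$ without leaving $Z$. Lag chains supply the labels $k\cdot x+\pi/2$.

After the initial additions, each mode costs a bounded number of oscillators. The size bound follows from $|Z|\le(2R+2+|M|D)^n$ and $|M|\le(2D+1)^n$. ∎

#### 4.2.4 FROM TOWERS TO ALMOST GLOBAL ATTRACTION

**Lemma 4.4 (Attraction).** *Let $h_1,\dots,h_p$ be a tower over $v\in\mathbb T^n$, with $s_0=0$, drives $g_j$ and values $\sigma$. Let $W$ be a smooth vector field on $\mathbb T^{n+p}$ satisfying*

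$$W(v,\sigma(v))=\big(F(v),D\sigma(v)F(v)\big).$$

*Given $\gamma,\zeta>0$, for all sufficiently large $\lambda$ the system*

$$\dot s=W(s)+\big(0,\lambda g_1(s),\lambda^2g_2(s),\dots,\lambda^pg_p(s)\big)\tag{4.4}$$

*has properties 1–3 of Theorem 3.1 with $\mathcal I=\sigma$.*

*Proof Sketch.* The added terms vanish on the graph of $\sigma$, so the dynamics there are exact for every $\lambda$. Off the graph, the oscillators lock one at a time, fastest first. An oscillator can fail to lock only by staying near its repelling zero forever, and a cone estimate confines such orbits to a null set. Once all are locked, the deviation decays faster than trajectories of $F$ can separate. Appendix A gives the full proof.

*Proof of Theorem 3.1.* Take the tower of Proposition 4.1, and let $W$ be the carrier that Lemma 4.1 gives for its labels. Equation (4.2) is the hypothesis of Lemma 4.4. Kuramoto right-hand sides on a fixed set of oscillators form a vector space, so (4.4) has the form (2.1). The reference $s_0$ receives no input from either part. ∎

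### 4.3 EXTENSION TO NEURAL ODES

*Proof of Theorem 3.2.* We use $\sin\operatorname{gd}(p)=\tanh p$ and $\operatorname{gd}'(p)=\cos\operatorname{gd}(p)$.

*Part 1.* Give a neuron with preactivation $p$ the phase $\theta=\operatorname{gd}(p)$ if it is a tanh neuron, and $\theta=p$ if it is a sine neuron. In both cases its output is $\sin\theta$. Moreover $\dot\theta=\chi(\theta)\dot p$, with $\chi=\cos$ or $\chi=1$ respectively. With $L$ hidden layers and weight matrices $A^l$, the chain rule gives

$$\dot x=A^{L+1}\sin\theta^L+b,\qquad\dot p^1=A^1\dot x,\qquad\dot p^{l+1}=A^{l+1}\big(\cos\theta^l\odot\dot\theta^l\big),$$

where $\odot$ is the entrywise product. By induction on $l$, each $\dot\theta^l$ is a trigonometric polynomial in the neuron phases. Thus $(x,\theta)\bmod2\pi$ solves a system of the form (2.2). Realize this system by Lemma 4.1, and regard only the oscillators labeled $x_1,\dots,x_n$ as visible.

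*Part 2.* Write $F(x)=c+\sum_{a=1}^dw_a\tanh p_a(x)$, where the $p_a$ are real affine functions. For each $f\in\{x_1,\dots,x_n,\pm p_1,\dots,\pm p_d\}$, take an oscillator with phase $s_f=\operatorname{gd}(f(x))$. Then

$$\dot s_f=\cos s_f\Big(\nabla f\cdot c+\sum_a(\nabla f\cdot w_a)\sin s_{p_a}\Big).$$

Add one fixed oscillator at phase $\pi/2$. Since $s_{-p_a}=-s_{p_a}$, the equation becomes

$$\dot s_f=(\nabla f\cdot c)\sin\big(\tfrac\pi2-s_f\big)+\sum_a\frac{\nabla f\cdot w_a}{2}\big[\sin(s_{p_a}-s_f)-\sin(s_{-p_a}-s_f)\big].$$

The gradients are constant, so this is a Kuramoto network. ∎

### 4.4 EXTENSION TO SYMMETRIC COUPLINGS

**Theorem 4.1 (A lag restores universality).** *Consider networks with $C_{ij}=C_{ji}$ for $i,j\ge1$.*

1. *No such Kuramoto network realizes a field on $\mathbb T^n$ that has a nonconstant contractible periodic orbit.*
2. *Fix $\tau\in\pi\mathbb Q\setminus\pi\mathbb Z$. Every trigonometric polynomial field is realized, through an affine map, by such a Sakaguchi–Kuramoto network with lag $\tau$.*

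*Proof. Part 1.* The image of the orbit under $\iota$ is contractible, so it lifts to a closed orbit in $\mathbb R^N$. There (2.1) is the gradient of $\sum_i\omega_is_i+\sum_{0\le j<i}C_{ij}\cos(s_j-s_i)$. A gradient field has no nonconstant closed orbit.

*Part 2.* The number $\rho=e^{2\mathrm i\tau}$ is a root of unity of some order $q\ge2$. Let $G=\{0,\dots,q-1\}^2$ be the square grid, and write $|t|=t_1+t_2$ for $t\in G$.

Take one site for each $(j,(t^m)_{m\in M})\in\{1,\dots,n\}\times G^M$, with mode $k=e_j+\sum_m|t^m|\,m$. Each site has two oscillators of frequency $k\cdot c_0$, with labels $k\cdot x+\beta$ for $\beta\in\{0,\pi/2\}$. The sites with all $t^m=0$ provide the visible labels.

Fix $m$, and vary $t=t^m$ while holding the other indices fixed. An edge of $G$ joins a lower site $t$, of mode $k$, to an upper site of mode $k+m$. For a number $J\in\mathbb C$ attached to this edge, put $\alpha=Je^{\mathrm i\tau}\rho^{|t|}$. Join the lower oscillator with offset $\beta$ to the upper oscillator with offset $\phi$ by the symmetric weight $\operatorname{Re}(\alpha e^{\mathrm i(\beta-\phi)})$.

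We have $\sum_{\phi\in\{0,\pi/2\}}\operatorname{Re}(ze^{-\mathrm i\phi})e^{\mathrm i\phi}=z$ for all $z\in\mathbb C$. It follows that each lower oscillator and each upper oscillator receives, respectively,

$$\operatorname{Im}\big(J\rho^{|t|}e^{\mathrm im\cdot x}\big)\qquad\text{and}\qquad-\operatorname{Im}\big(J\rho^{|t|+1}e^{\mathrm im\cdot x}\big).$$

Every site therefore receives the required term $\operatorname{Im}((k\cdot c_m)e^{\mathrm im\cdot x})$ if $J$ is a flow on $G$ with net outflow $\rho^{-|t|}\,k\cdot c_m$ at $t$. Since $G$ is connected, such a flow exists when these outflows sum to zero.

They do sum to zero. Indeed, $k$ is an affine function of $|t|$, and the polynomial

$$\sum_{t\in G}z^{|t|}=(1+z+\dots+z^{q-1})^2$$

has a double root at $\rho^{-1}$. Applying this to every $m$ and every choice of the other indices gives the lagged version of (4.2). ∎

## 5 EXAMPLES AND RESOURCE BOUNDS

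**An eight-oscillator example.** The "Harmonic" benchmark of Anonymous (2027) is $F=\sum_{r=1}^3f_r\sin\psi_r$, where

$$\psi_1=3x_1,\quad\psi_2=2x_2+\tfrac\pi2,\quad\psi_3=x_1-x_2,\qquad f_1=(1,0),\quad f_2=(0,1),\quad f_3=(0.3,-0.3).$$

That work reports a trajectory error of about $0.007$ on a box up to time $0.5$, using 130 oscillators.

Instead, take the eight labels $x_2+\sum_r\epsilon_r\psi_r$ with $\epsilon\in\{0,1\}^3$. They include $x_1$ and $x_2$. Let $k_\epsilon$ be the mode of vertex $\epsilon$, and couple its neighbor in direction $r$ into it with strength $(-1)^{\epsilon_r}k_\epsilon\cdot f_r$. Then (4.2) holds with zero frequencies and couplings of magnitude at most 4. The error is zero on the whole torus, for all time.

**General targets.** Let $F$ be $L$-Lipschitz on $\mathbb T^n$, and realize a trigonometric polynomial within $\delta$ of it. Grönwall's inequality bounds the trajectory error by $\delta(e^{Lt}-1)/L$. This recovers the main theorem of Anonymous (2027), with both timescale terms removed from its bound. With random hidden phases, Theorem 3.1(3) adds at most $\zeta(1+e^{Lt})$, with probability at least $1-\zeta$.

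For a fixed real-analytic $F$, Fourier truncation at $D=O(\log(1/\delta))$ suffices. The carrier alone then has $O(\log^{n(n+1)}(1/\delta))$ oscillators and satisfies $|\omega_i|+\sum_j|C_{ij}|=O(\log^{n+1}(1/\delta))$.

**Polynomial systems.** Let $\dot y=P(y)$ be polynomial of degree $d$. Substitute $y_i=\tan(x_i/2)$ and multiply the resulting field by $\prod_j\cos^{2d}(x_j/2)$. The product is a trigonometric polynomial, and the multiplier is positive on $(-\pi,\pi)^n$. So the full phase portrait of any polynomial system, such as the Lorenz system, appears up to a change of time on an open dense subset of an almost globally attracting torus of a Kuramoto network.

**A lower bound.** For affine $\mathcal I$, exponential dependence on $n$ is unavoidable. Let $F=\sum_{j=1}^na_j\sin x_j$, where each $a_j\in\mathbb R^n$ has rationally independent entries. Let $Z$ be the set of modes of an affine realization, including $0$.

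If $k\in Z$ is nonzero, then $k\cdot a_j\ne0$, so (4.2) forces $k+e_j\in Z$ or $k-e_j\in Z$. The same holds for $k=0$, since $e_j\in Z$. A nonempty set with this property has two nonempty slices in the last coordinate, each with the same property in dimension $n-1$. By induction, $N+1\ge|Z|\ge2^n$.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE WORK

Once hidden oscillators are allowed, the restriction to pairwise sine couplings excludes no trigonometric polynomial dynamics. Each such system is, exactly, the almost global attractor of a finite Kuramoto network. Tanh and sine neural ODEs of every depth are exact subsystems as well.

Attraction is expensive in our construction. The stabilizer uses a geometric hierarchy of gains, which we have not optimized. We prove no attraction for the symmetric networks of Theorem 4.1 or for the relation between state and neuron phases in Theorem 3.2. For deep networks, our oscillator count can be exponential in the number of neurons. It remains open whether deep neural ODEs admit exact realizations of polynomial size, and whether a bounded number of timescales suffices for almost global attraction.

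## APPENDIX A: PROOF OF LEMMA 4.4

The argument follows the usual picture of singular perturbation theory (Fenichel, 1979), but we give direct estimates. Property 1 holds because all drives vanish on the graph of $\sigma$.

**Coordinates.** Let $\Phi_j$ and $\Phi_j+d_j$, with $d_j\in(0,2\pi)$, be the attracting and repelling zeros of $\bar g_j$. Define $\xi_j\in\mathbb T$ by

$$\cot\frac{\xi_j}2=\cot\frac{h_j-\Phi_j}2-\cot\frac{d_j}2.$$

This is an orientation-preserving projective map of the circle, depending smoothly on $(v,h_1,\dots,h_{j-1})$. It sends the two zeros to $0$ and $\pi$. Hence $(v,h)\mapsto(v,\xi)$ is a triangular diffeomorphism of $\mathbb T^{n+p}$, and the graph of $\sigma$ is $\{\xi=0\}$. Along (4.4),

$$\dot\xi_j=\lambda^j\frac{\partial\xi_j}{\partial h_j}g_j+\sum_{l<j}\lambda^l\frac{\partial\xi_j}{\partial h_l}g_l+W\cdot\nabla\xi_j.$$

Where $\xi_{j+1}=\dots=\xi_p=0$, we have $g_j=\bar g_j$. On that set the coefficient of $\lambda^j$ has only the simple zeros $\xi_j=0,\pi$. It therefore equals $-a_j\sin\xi_j$ for a smooth positive function $a_j(v,\xi_1,\dots,\xi_j)$. The system becomes

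$$\dot v=F(v)+R_0,\qquad\dot\xi_j=\lambda^j\big(-a_j\sin\xi_j+P_j+\lambda^{-1}R_j\big).\tag{A.1}$$

Here $P_j$ is smooth, is independent of $\lambda$, and vanishes when $\xi_{j+1}=\dots=\xi_p=0$. In particular $P_p=0$. The functions $R_0,\dots,R_p$ vanish at $\xi=0$ and are bounded in $C^1$, uniformly for $\lambda\ge1$.

Choose $a>0$ below all the $a_j$, and $K$ above all the $|\partial P_j/\partial\xi_l|$. Choose weights $w_j\in(0,1]$, decreasing fast enough that

$$K\sum_{l>j}w_l\le\frac{aw_j}8.\tag{A.2}$$

We will fix a small $r\in(0,1)$ and then take $\lambda$ large. Constants in $O(\cdot)$ depend on neither $r$ nor $\lambda$. Absolute values of angles denote distance to $0$ in $\mathbb T$. Put $B_{p+1}=\mathbb T^{n+p}$ and

$$B_j=\{|\xi_l|\le rw_l\text{ for all }l\ge j\},\qquad E_j=B_{j+1}\cap\{|\xi_j-\pi|\le rw_j\}.$$

**Step 1: Locking one oscillator.** On $B_{j+1}$, inequality (A.2) gives $|P_j|\le arw_j/8$. If also $rw_j\le|\xi_j|\le\pi-rw_j$, then $|\sin\xi_j|\ge rw_j/2$. For large $\lambda$ it follows that

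$$\frac d{dt}|\xi_j|\le-\frac a4\,rw_j\lambda^j.$$

By downward induction, every $B_j$ is forward invariant. Moreover, an orbit in $B_{j+1}\setminus E_j$ reaches $B_j$ within time

$$T_j=\frac{4\pi}{arw_j\lambda^j}.$$

**Step 2: Almost no orbit stays in $E_j$.** Suppose two distinct points differ only in $\xi_j$, and both forward orbits stay in $E_j$. Lift the orbits to the convex set defined by $|\xi_j-\pi|\le rw_j$ and $|\xi_l|\le rw_l$ for $l>j$, with the other coordinates ranging over $\mathbb R$. Let $\Delta(t)$ be their difference, and put

$$\|\Delta\|=\max\big(|\Delta_v|,\ \max_l|\Delta_l|/w_l\big).$$

On this convex set, the following estimates hold for each $l\ge j$.

- The differential of $-a_l\sin\xi_l$ is $\pm a_l\,d\xi_l+O(r)$. The sign is $+$ for $l=j$ and $-$ for $l>j$.
- The derivatives of $P_l$ in $v,\xi_1,\dots,\xi_l$ are $O(r)$, because they vanish when $\xi_{l+1}=\dots=\xi_p=0$.
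- The remaining derivatives of $P_l$, applied to $\Delta$, contribute at most $aw_l\|\Delta\|/8$, by (A.2).

Integrate the Jacobian along the segment between the two orbits. For small $r$ and large $\lambda$ we obtain

$$\dot\Delta_l=\lambda^l\big(\pm\tilde a_l(t)\Delta_l+\epsilon_l(t)\big),\qquad\tilde a_l\ge a,\quad|\epsilon_l|\le\tfrac a2w_l\|\Delta\|\qquad(l\ge j),$$

with the same signs. By (A.1), all other components of $\dot\Delta$ are $O(\lambda^{j-1})\|\Delta\|$.

Let $\mu=|\Delta_j|/w_j$. Initially this is the only nonzero weighted component. As long as $\|\Delta\|=\mu$, we have $\dot\mu\ge\frac a2\lambda^j\mu$.

If another weighted component reached $\mu$ for a first time, its derivative at that time would be at least $\dot\mu$. But its derivative there is negative if its index is $l>j$, and is $O(\lambda^{j-1})\mu$ otherwise. For large $\lambda$ this is impossible. Hence $\mu$ grows without bound, contradicting $\mu\le2r$.

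The closed set of points whose forward orbit stays in $E_j$ therefore meets each $\xi_j$-circle at most once. It is null by Fubini's theorem, and so is the union of its preimages under the flow at integer times. By Step 1, every orbit starting outside these null sets, for $j=1,\dots,p$, enters $B_p,\dots,B_1$ in turn.

**Step 3: Contraction.** On $B_1$, put $\varrho=\max_l|\xi_l|/w_l$. At an index $j$ attaining the maximum,

$$|\sin\xi_j|\ge\frac{w_j\varrho}2,\qquad|P_j|\le\frac{aw_j\varrho}8,\qquad R_j=O(\varrho).$$

For large $\lambda$, the upper right derivative of $\varrho$ is therefore at most $-c\varrho$, where $c=a\lambda/4$. Since $B_1$ is a neighborhood of $\{\xi=0\}$, this proves exponential stability. It also shows that an orbit entering $B_1$ by time $T$ satisfies

$$|\xi(t)|+|R_0(t)|\le A_0e^{-ct}\quad(t\ge0),\qquad A_0=O(e^{cT}).\tag{A.3}$$

**Step 4: Convergence to a single target trajectory.** Lift $v$ to $\mathbb R^n$. Let $\varphi_t$ be the flow of $F$ and $L$ a Lipschitz constant of $F$. Take $\lambda$ so large that $c>L+\gamma$. For $t'\ge t\ge0$,

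$$\Big|\frac d{dt'}\varphi_{t-t'}(v(t'))\Big|\le e^{L(t'-t)}|R_0(t')|\le A_0e^{L(t'-t)}e^{-ct'}.$$

Hence $x(t)=\lim_{t'\to\infty}\varphi_{t-t'}(v(t'))$ exists. It satisfies $x(t)=\varphi_t(x(0))$, and integration gives

$$|v(t)-x(t)|\le\frac{A_0}{c-L}\,e^{-ct}.\tag{A.4}$$

Together with Step 2 and (A.3), this proves property 2.

**Step 5: Random hidden phases.** The Jacobian determinant of $h\mapsto\xi$ is bounded above and away from zero, uniformly in $v$. So for every $v(0)$, with probability $1-O(r)$,

$$|\xi_j(0)-\pi|\ge3r\qquad\text{for all }j.\tag{A.5}$$

Fix $r$ small enough for Step 2 and for this probability to be at least $1-\zeta$.

Under (A.5), the orbit enters $B_j$ by time $T_j+\dots+T_p$. For $j=p$ this is Step 1. Suppose it holds for $j+1$. The elapsed time is then $O(r^{-1}\lambda^{-j-1})$, during which $\xi_j$ moves by $O(r^{-1}\lambda^{-1})$. This is less than $r$ for large $\lambda$. The orbit is therefore outside $E_j$ when it enters $B_{j+1}$, and Step 1 completes the induction.

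Consequently $T=O(r^{-1}\lambda^{-1})$, so $cT$ and $A_0$ are bounded independently of $\lambda$. For large $\lambda$ we have $A_0/(c-L)\le\zeta$, and (A.4) gives property 3. ∎
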